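\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathrm{X}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\spp}{\operatorname{sp}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\nil}{\mathrm{nil}}

\title{The Minimal Number of Inputs of Linear Ensemble Systems\\ over Compact Parameterization Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, to within one, how many inputs a linear ensemble system needs in order to be uniformly controllable. Let $A$ be a continuous, real or complex, matrix-valued function on a compact metric space. Sum the geometric multiplicities of an eigenvalue over all individual systems, and let $N$ be the supremum of these sums. We prove that some continuous $B$ makes $(A,B)$ uniformly controllable if and only if $N$ is finite. In that case the least number of inputs is $N$ or $N+1$, and a Baire generic continuous $B$ with $N+1$ columns works. The least number is $N+1$ whenever the supremum is attained on a nonempty open subset of the complex plane. Nothing is assumed about the Jordan structure of $A$ or the shape of its spectrum.
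\end{abstract}

\section{Introduction and Main Result}

A square matrix $A$ can be completed to a controllable pair $(A,B)$ with $m$ inputs exactly when no eigenvalue of $A$ has geometric multiplicity greater than $m$. This paper establishes the counterpart of that classical fact for linear ensemble systems
\begin{equation}\label{eq:model}
\dot x(t,\sigma)=A(\sigma)x(t,\sigma)+B(\sigma)u(t),\qquad \sigma\in\Sigma .
\end{equation}
Here the {\em parameterization space} $\Sigma$ is a nonempty compact metric space, $\F$ is $\R$ or $\C$, and $A:\Sigma\to\F^{n\times n}$ and $B:\Sigma\to\F^{n\times m}$ are continuous. Elements of $\X:=\mathrm C^0(\Sigma,\F^n)$ are called {\em profiles}. The pair $(A,B)$ is {\em uniformly controllable} if integrable inputs $u(t)\in\F^m$, independent of $\sigma$, can steer each profile arbitrarily close to each other profile in the supremum norm.

\subsection{What is known for one parameter}

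Helmke and Sch\"onlein~\cite{HS} observed that, in a uniformly controllable ensemble with $m$ inputs, no $m+1$ individual systems share an eigenvalue. For scalar real ensembles over a compact subset of the line, shared eigenvalues are the only obstacle: Li, Zhang, and Tie~\cite{LZT} showed that it is enough for $B$ to have full rank on each level set of $A$. For instance, $A(\sigma)=\sigma^2$ on $[-1,1]$ needs two inputs, and $B(\sigma)=[1,\sigma]$ works.

Criteria for matrix ensembles are given in~\cite{HS,SH,DS,LZT,MCL}. They rest on structural hypotheses, such as real or simple eigenvalues, a fixed Jordan form, constant Hermite indices, or a spectrum that does not separate the plane. Sch\"onlein and Wirth~\cite{SW} recently obtained controllability, under hypotheses of this kind, by changing $A$ through parameter-dependent feedback.

\subsection{The problem for general parameterization spaces}

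With two parameters, counting eigenvalues is no longer enough. Take $A(\sigma)=\sigma$ and $B=1$ on the closed unit disk of $\C$. Every finite subensemble is controllable, yet only holomorphic profiles can be approached from zero. Chen~\cite{Chen} proved that no number of real-analytic inputs repairs this. Indeed, if $\Sigma\subset\R^d$ with $d\ge2$, and $(A,B)$ is real-analytic at an interior point, then $(A,B)$ is not $\mathrm L^p$-controllable for $2\le p\le\infty$.

Chen's theorem raises the question of how much of the obstruction belongs to the dynamics $A$, and how much to the regularity imposed on $B$. Which $A$ admit a controllable pair at all, and with how many inputs? One might expect the answer to involve the topology of $\Sigma$, the holes in the spectrum, or the way eigenvalues collide. We show that all these effects together cost at most one input.

\subsection{Main results}

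\begin{definition}
The {\bf total multiplicity} of $\lambda\in\C$ is
$$N(\lambda):=\sum_{\sigma\in\Sigma}\dim_\C\ker(A(\sigma)-\lambda I)\in\{0,1,\dots,\infty\},$$
and $N_A:=\sup_{\lambda}N(\lambda)$. We write $m_A$ for the least $m$ such that $(A,B)$ is uniformly controllable for some continuous $B:\Sigma\to\F^{n\times m}$. If there is no such $m$, we set $m_A:=\infty$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\Sigma$ be a nonempty compact metric space, let $\F=\R$ or $\C$, and let $A:\Sigma\to\F^{n\times n}$ be continuous. Then
$$N_A\le m_A\le N_A+1 .$$
In particular, $m_A$ is finite if and only if $N_A$ is. If $N_A<\infty$, then the following hold:
\begin{enumerate}
\item For every $m\ge N_A+1$, the $B$ for which $(A,B)$ is uniformly controllable form a dense $G_\delta$ subset of $\mathrm C^0(\Sigma,\F^{n\times m})$.
\item If $\{\lambda\mid N(\lambda)=N_A\}$ has an interior point in $\C$, then $m_A=N_A+1$.
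\end{enumerate}
\end{theorem}

The value $m_A=N_A$ occurs, for example, when $\Sigma$ is finite. Here are three cases in which item~2 gives the exact number.
\begin{itemize}
\item The scalar complex ensemble $A(\sigma)=\sigma_1+\mathrm i\sigma_2$ over the unit sphere of $\R^3$ has $m_A=3$.
\item Let $A$ be the real companion matrix of the oscillators $\ddot y+\sigma_1\dot y+\sigma_2y=0$, over a compact subset of $\{\sigma_1^2\le4\sigma_2\}$ with nonempty interior. Critical damping is allowed. Then $m_A=2$.
\item A Jordan block whose eigenvalue ranges over a closed disk has $m_A=2$, whatever its size $n$. Thus no criterion that demands $n$ inputs for such a block can hold for all continuous $B$ when $n\ge3$.
\end{itemize}

Let $\mathcal L(A,B)$ be the closed linear span in $\X$ of the columns of $A^kB$, $k\ge0$. We use the following criterion of Triggiani~\cite[Theorem 3.1.1]{Tri}; see also~\cite[Theorem 1]{SH}.

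\begin{lemma}\label{lem:kalman}
The pair $(A,B)$ is uniformly controllable if and only if $\mathcal L(A,B)=\X$.
\end{lemma}

As noted in~\cite{DS}, $m_A$ is therefore the {\em multiplicity} of the operator $x\mapsto Ax$ on $\X$, that is, the least size of a set lying in no proper closed invariant subspace. For scalar multiplication operators on $\mathrm L^p$, $p<\infty$, the multiplicity is known by work of Bram~\cite{Bram} and of Zaigler and Castrigiano~\cite{ZC}. The latter paper also decides when multiplication by $z$ is cyclic on a space of continuous functions. Theorem~\ref{thm:main} gives the multiplicity, to within one, of every matrix multiplication operator on $\mathrm C^0(\Sigma,\F^n)$.

The theorem also measures the gap between finite and infinite ensembles, and it bears on the question in~\cite{Chen} of which spaces carry controllable linear ensembles.

\begin{corollary}\label{cor:finite}
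Let $(A,B)$ be a continuous pair with $m$ inputs whose restriction to every finite subset of $\Sigma$ is controllable. Then $[B,0]$ is a uniform limit of continuous $B'$, with $m+1$ columns, such that $(A,B')$ is uniformly controllable. In general the extra column cannot be omitted.
\end{corollary}

\begin{corollary}\label{cor:spaces}
Every finite simplicial complex of dimension at most two, and hence every compact surface, carries a continuous, uniformly controllable, scalar complex linear ensemble. No compact metric space of covering dimension three or more carries a continuous, uniformly controllable linear ensemble.
\end{corollary}

For real-analytic pairs over Euclidean domains, the bound on the dimension appears in~\cite[Theorem 4]{SH}. The matrices $B$ that we obtain come from a category argument, and we claim no regularity for them beyond continuity. Our results are thus consistent with~\cite{Chen}.

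Several ideas have precedents. The form of the bound, a local number of generators plus one, is that of Forster's theorem~\cite{For} for finitely generated modules over $\C[z]$. Solomyak and Volberg~\cite{SV} found a similar dichotomy for analytic Toeplitz operators with sufficiently regular symbols. Spectral supports and cutoffs come from local spectral theory~\cite{CF}. The flexible sets of Section~\S\ref{sec:normal} are modeled on Bishop's work on approximation by a polynomial and its derivatives~\cite{Bis}, and on the wiggling used in holonomic approximation~\cite{EM}.

\subsection{Organization of the paper}

The proof has three parts. In Section~\S\ref{sec:prelim} we localize profiles in the spectral variable and introduce the {\em approximate rank} of a tuple of profiles. In Section~\S\ref{sec:normal} we estimate this rank for special pairs of profiles, called {\em normal forms}. In Section~\S\ref{sec:reduction} we reduce arbitrary tuples to normal forms and translate the resulting bound into controllability.

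We take $\F=\C$ until Subsection~\S\ref{ssec:real}, which treats real ensembles.

\subsection{Notations}

We write $\|\cdot\|$ for supremum norms, and $\spec A$ for the compact set of all eigenvalues of all $A(\sigma)$. ``Near $S$'' means on an open set containing $S$. A {\em cutoff} is a continuous function $\C\to[0,1]$. For pairs, $r\cdot v:=r_1v_1+r_2v_2$.

We regard $\X$ as a module over $\C[z]$, with $z$ acting as $A$. Submodules need not be closed. Tuples of profiles are rows: for $x\in\X^k$ and a $k\times l$ polynomial matrix $P$, the tuple $xP$ has entries $\sum_iP_{ij}(A)x_i$. A square polynomial matrix is {\em unimodular} if its inverse is polynomial. We identify $B$ with the tuple of its columns.

\section{Preliminary Results}\label{sec:prelim}

In this section we {\em (1)} set up a local functional calculus, {\em (2)} define the approximate rank, and {\em (3)} extend the calculus to continuous jets on the part of $\Sigma$ where $A$ is least degenerate.

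\subsection{Spectral supports}

Let $\Pi_\lambda(\sigma)$ be the spectral projection of $A(\sigma)$ at $\lambda$. It is zero if $\lambda$ is not an eigenvalue. For $x\in\X$, set $x_\lambda(\sigma):=\Pi_\lambda(\sigma)x(\sigma)$. The {\em spectral support} $\spp(x)$ is the closure of $\{\lambda\mid x_\lambda\ne0\}$; for a tuple we take the union over its entries. We say that $x=y$ {\em on} a set $S\subset\C$ if $x_\lambda=y_\lambda$ for all $\lambda\in S$.

For $c$ holomorphic near $\lambda$, put
\begin{equation}\label{eq:calculus}
(c(A)x)_\lambda:=\sum_{i<n}\frac{c^{(i)}(\lambda)}{i!}(A-\lambda I)^ix_\lambda .
\end{equation}
This gives a meaning to linear equations between profiles on an open set $U$, with coefficients holomorphic only on $U$. If $c$ is holomorphic near $\spp(x)$, then summing~\eqref{eq:calculus} over $\lambda$ defines $c(A)x$. The notation $xP$ extends accordingly to holomorphic matrices.

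\begin{lemma}\label{lem:local}
The following hold:
\begin{enumerate}
\item Let $U\supset\spp(x)$ be open. For $c$ holomorphic on $U$, we have $c(A)x\in\X$ and $\|c(A)x\|\le C\sup_U|c|$, with $C$ independent of $c$.
\item Let $U_1,\dots,U_l$ be open sets covering $\spec A$. There are compact sets $L_i\subset U_i$ and continuous $E_i:\Sigma\to\C^{n\times n}$ with $\sum_iE_i=I$, such that $E_i(\sigma)$ is a linear combination of the $\Pi_\lambda(\sigma)$, $\lambda\in L_i$. In particular, $\spp(E_ix)\subset U_i\cap\spp(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $\sigma_0$, take small disjoint closed disks centered at the eigenvalues of $A(\sigma_0)$. For $\sigma$ in a compact neighborhood of $\sigma_0$, their interiors contain all eigenvalues of $A(\sigma)$.

For item~1, let the disks centered in $\spp(x)$ lie in $U$, and let the others miss $\spp(x)$. Then $c(A)x$ is the sum of the integrals $\frac1{2\pi\mathrm i}\oint c(\zeta)(\zeta I-A)^{-1}x\,\mathrm d\zeta$ around the former disks. This gives continuity and the estimate near $\sigma_0$, and $\Sigma$ is compact.

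For item~2, assign each disk to some $U_i$ containing it, and add the Riesz projections of the disks assigned to $U_i$. Combine these local solutions by a finite partition of unity on $\Sigma$.
\end{proof}

To split a given $x$ as $\sum_i E_ix$, it is enough that the $U_i$ cover $\spp(x)$, since we may add $\C\setminus\spp(x)$ to the cover. Note also that if a tuple $x$ satisfies $xr=0$ on $U$, for a holomorphic column $r$, then so does $E_ix$.

\subsection{Approximate rank}

\begin{definition}
Let $M\subset\X$ be a submodule. The {\bf approximate rank} $\rk_M(x)$ of $x\in\X^l$ is the least $k\ge0$ such that $x$ lies in the closure of
$$\{\theta P+y\mid \theta\in\X^k,\ P\in\C[z]^{k\times l},\ y\in M^l\}.$$
For $M=\{0\}$ we write $\rk(x)$.
\end{definition}

The condition $\rk_M(x)\le k$ is closed in $x$ and depends only on $x$ modulo $M$. Moreover, $\rk_M(xP)\le\rk_M(x)$ for polynomial $P$, and $\rk_M(x,x')\le\rk_M(x)+\rk_M(x')$. We use these facts freely.

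\begin{lemma}\label{lem:rank}
The following hold:
\begin{enumerate}
\item If $b\in\X^k$ and $\rk_M(b)<k$, then $b$ is a limit of tuples $(b',x)Q$ with $b'\in\X^{k-1}$, $x\in M$, and $Q$ unimodular.
\item If $c_1,\dots,c_l$ are holomorphic near $\spp(x)$, then $\rk(c_1(A)x,\dots,c_l(A)x)\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For item~1, approximate $b$ by $\theta P+y$, with $P$ of size $(k-1)\times k$. By the Smith normal form, the last column of $PQ^{-1}$ vanishes for some unimodular $Q$. The last entry of $(\theta P+y)Q^{-1}$ then lies in $M$.

For item~2, use Runge's theorem to approximate the $c_i$ near $\spp(x)$ by fractions $p_i/q$, where $q$ has no zero there. By Lemma~\ref{lem:local}, polynomial multiples of the single profile $(1/q)(A)x$ approximate all the $c_i(A)x$.
\end{proof}

The next lemma glues two local relations into a global one.

\begin{lemma}\label{lem:glue}
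Let $x\in\X^3$, and let $\C=U_1\cup U_2$ with $U_i$ open. Let $r_i:U_i\to\C^3\setminus\{0\}$ be holomorphic, with $xr_i=0$ on $U_i$. If $r_1$ and $r_2$ are linearly independent at each point of $U_1\cap U_2$, then $\rk(x)\le2$.
\end{lemma}

\begin{proof}
Choose compact sets $L_i\subset U_i$ whose interiors cover $\spp(x)$. Cover $\spp(x)$ by finitely many small open disks $\Delta$ with two properties. First, for each $i$, the closed disk $\overline\Delta$ lies in $U_i$ or misses $L_i$. Second, those $r_i$ with $\overline\Delta\subset U_i$ are columns of a $3\times3$ matrix $Z_\Delta$ that is holomorphic and invertible near $\overline\Delta$. By Lemma~\ref{lem:local}, $x=\sum_\Delta x^\Delta$, where $\spp(x^\Delta)\subset\Delta\cap\spp(x)$ and $x^\Delta r_i=0$ on $U_i$.

Approximate $r_i$ by a rational column $p_i/q_i$, uniformly on $L_i$ and on the closed disks contained in $U_i$. Here $q_i$ is a scalar polynomial without zeros on these sets. After adding small constants to $p_1$ and $p_2$, we may assume that $[p_1,p_2]$ has rank two at every point of $\C$. This is possible because the $3\times2$ matrices of smaller rank have complex codimension two.

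Let $Z'_\Delta$ be $Z_\Delta$ with each column $r_i$ replaced by $p_i/q_i$, and set
$$x':=\sum_\Delta x^\Delta Z_\Delta(Z'_\Delta)^{-1}.$$
By Lemma~\ref{lem:local}, $x'\to x$ as the rational approximations improve. By construction, $w_i:=x'p_i$ vanishes on $L_i$. Hence $\spp(w_1)$ and $\spp(w_2)$ are disjoint. Both $w_1$ and $w_2$ are then obtained from $w_1+w_2$ by applying locally constant functions of $A$, so $\rk(w_1,w_2)\le1$ by Lemma~\ref{lem:rank}.

Finally, the Smith normal form provides $p_0$ such that $[p_0,p_1,p_2]$ is unimodular. Thus $\rk(x')\le\rk(x'p_0,w_1,w_2)\le2$.
\end{proof}

\subsection{Jet fields and heads}\label{ssec:heads}

A {\em jet field} is a continuous map $\varphi=\sum_{i<n}\varphi_i\tau^i$ from $\C$ to the algebra $\C[\tau]/(\tau^n)$, normed by $|\varphi|=\sum_i|\varphi_i|$. It is invertible at $\lambda$ when $\varphi_0(\lambda)\ne0$. Continuous scalar functions, such as cutoffs, are regarded as jet fields without $\tau$-terms. A holomorphic function $c$ has the jet $jc:=\sum_{i<n}c^{(i)}\tau^i/i!$, and $j(cc')=(jc)(jc')$.

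Suppose that $\varphi'$ is defined near a compact set $S$ and that $|\varphi'-\varphi|<\rho$ on $S$. For a suitable cutoff $\vartheta$, the field $\varphi+\vartheta(\varphi'-\varphi)$ equals $\varphi'$ near $S$ and is within $\rho$ of $\varphi$ everywhere. We call this operation {\em blending}.

\begin{lemma}\label{lem:invertible}
Let $S\subset\C$ be compact and of zero area. Any jet field can be made invertible on $S$ by an arbitrarily small, compactly supported perturbation.
\end{lemma}

\begin{proof}
Approximate $\varphi_0$ by a smooth function. It maps $S$ to a set of zero area, so subtracting a suitable small constant removes its zeros on $S$. Then blend.
\end{proof}

Let $A_\nil(\sigma)$ be the nilpotent part of $A(\sigma)$. The {\em type} of $\sigma$ is the pair formed by the number of distinct eigenvalues of $A(\sigma)$ and the rank of $A_\nil(\sigma)$. There are finitely many types. Let $\Sigma^\circ$ be the set where the type is lexicographically largest.

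The number of distinct eigenvalues is lower semicontinuous. Where it is maximal, the eigenvalues and their spectral projections locally form continuous branches, and $A_\nil$ is continuous. Since rank is also lower semicontinuous, $\Sigma^\circ$ is open. On $\Sigma^\circ$, the ranks of $A_\nil\Pi_\lambda$ along the branches have constant sum, so each of them is locally constant.

For $\sigma\in\Sigma^\circ$, let $V_\lambda(\sigma)$ be the orthogonal complement of $\operatorname{im}(A_\nil\Pi_\lambda)(\sigma)$ in $\operatorname{im}\Pi_\lambda(\sigma)$. Then
\begin{equation}\label{eq:dimV}
\dim V_\lambda(\sigma)=\dim\ker(A(\sigma)-\lambda I),
\end{equation}
and $V:=\bigoplus_\lambda V_\lambda$ is a continuous subbundle over $\Sigma^\circ$, complementary to $\operatorname{im}A_\nil$.

\begin{definition}
A {\bf head} is a profile $e$ with compact support in $\Sigma^\circ$ and with values in $V$.
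\end{definition}

\begin{lemma}\label{lem:heads}
The heads generate a dense submodule of $Y:=\{x\in\X\mid x(\sigma)=0\text{ for }\sigma\notin\Sigma^\circ\}$.
\end{lemma}

\begin{proof}
Profiles with compact support in $\Sigma^\circ$ are dense in $Y$. Since $A_\nil$ has constant rank there, each of them is $e+A_\nil x'$, with $e$ a head and $x'$ again compactly supported in $\Sigma^\circ$. Iterating, it is $\sum_{i<n}A_\nil^ie_i$ with heads $e_i$. For a head $e$, the profile $e':=(A-A_\nil)e$ is a head, and $A_\nil^{i+1}e=AA_\nil^ie-A_\nil^ie'$. Induction on $i$ finishes the proof.
\end{proof}

Jet fields act on heads by
$$(\varphi e)_\lambda:=\sum_{i<n}\varphi_i(\lambda)(A-\lambda I)^ie_\lambda .$$
The result is a profile, since the spectral data are continuous on $\Sigma^\circ$. We have $\spp(\varphi e)\subset\supp\varphi$, and $c(A)(\varphi e)=((jc)\varphi)e$ on any open set where $c$ is holomorphic. Only the values of $\varphi$ on $\spec A$ matter.

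Put $|e_\lambda|:=\sup_\sigma|e_\lambda(\sigma)|$. The map $(\sigma,\lambda)\mapsto e_\lambda(\sigma)$ is continuous on the compact set of pairs with $\sigma\in\supp e$ and $\lambda$ an eigenvalue of $A(\sigma)$. Hence $|e_\lambda|$ is bounded and upper semicontinuous in $\lambda$. With a constant $C_0$ depending only on $A$, we have for heads $e^1,\dots,e^l$ and jet fields $\varphi^1,\dots,\varphi^l$ that
\begin{equation}\label{eq:bound}
\Big\|\sum_i\varphi^ie^i\Big\|\le C_0\sup_\lambda\sum_i|\varphi^i(\lambda)|\,|e^i_\lambda| .
\end{equation}

\section{Normal Forms}\label{sec:normal}

The reductions in Section~\S\ref{sec:reduction} will leave us with pairs of profiles of the following kind.

\begin{definition}
A {\bf normal form} is a pair $(ae+g,\ \chi e)$. Here $e$ is a head, $g\in\X$, $\chi$ is a cutoff with compact support disjoint from $\spp(g)$, and $a$ is a compactly supported jet field that is invertible on the boundary of $\{\chi\ne0\}$.
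\end{definition}

Any jet field may act on $e$, whereas only holomorphic functions may act on $g$. The next definition is designed for this situation.

\begin{definition}
A compact set $\Gamma\subset\C$ of zero area is {\bf flexible} if the following holds for every compact $F\subset\C$: each jet field that vanishes near $F$ is a uniform limit, on $\Gamma\cup F$, of jets of functions holomorphic near $\Gamma\cup F$.
\end{definition}

For a compact set $K\subset\C$, define the submodule $M(K):=\{g\in\X\mid\spp(g)\cap K=\emptyset\}$. This section proves the following result.

\begin{theorem}\label{thm:normal}
Let $(ae+g,\chi e)$ be a normal form.
\begin{enumerate}
\item For every flexible set $\Gamma$, we have $\rk_{M(\Gamma)}(ae+g,\chi e)\le1$.
\item For every $\eta>0$ there is a flexible set $\Gamma$ with the following property. Let $y=a'e+g'$, where $g'\in\X$ and $a'$ is a jet field invertible on $\Gamma$. Let $\psi$ be a cutoff vanishing near $\Gamma\cap\spp(g')$. Then some pair $(x',f')$ within $\eta$ of $(\psi ae+g,\ \psi\chi e)$ satisfies $\rk(x',f',y)\le2$.
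\end{enumerate}
\end{theorem}

{\em Outline of proof:} Along a flexible set, the ratio $\chi/a$ is almost the jet of a holomorphic function. This gives item~1. For item~2 we take $\Gamma$ to be a fine flexible mesh. On each cell of the mesh, $(a,\chi)$ is almost a polynomial jet, which gives a relation between the two entries of the normal form. Near the mesh, flexibility gives a second relation, involving $y$. A small perturbation makes both relations exact, and Lemma~\ref{lem:glue} applies. It will be important that $\Gamma$ is chosen before $y$.

\subsection{Existence of flexible meshes}

\begin{proposition}\label{prop:mesh}
Let $S\subset\C$ be compact and let $\delta>0$. There is a connected flexible set $\Gamma$, containing any prescribed finite set, such that each component of $\C\setminus\Gamma$ meeting $S$ has diameter less than $\delta$.
\end{proposition}

\begin{proof}
{\em One zigzag step.} Let $\Gamma'$ be a finite polygonal graph in $\C$. Let $F$ be compact, let $\varphi$ be a compactly supported continuous scalar function vanishing near $F$, and let $\eta>0$. We claim that there are a polygonal graph $\Gamma''$ and a function $c$, holomorphic near $\Gamma''\cup F$, such that
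\begin{equation}\label{eq:zigzag}
|jc-\varphi|<\eta\quad\text{on }\Gamma''\cup F .
\end{equation}
Moreover, $\Gamma''$ is the image of $\Gamma'$ under a homeomorphism of $\C$ that fixes the vertices and is as close to the identity as we wish.

After a small change, $\varphi$ is Lipschitz, is constant near each vertex, and still vanishes near $F$. On each edge choose a closed middle segment such that $\varphi$ is constant on each of the two remaining pieces. Replace that segment by a zigzag with $L$ equal teeth of height $h<1$. For small $h$ the zigzags lie in disjoint thin rectangles. The new graph $\Gamma''$ is then the image of $\Gamma'$ under a homeomorphism that fixes the old vertices and moves points by at most $h$.

Define $\gamma$ on $\Gamma''$ as follows. At a vertex, $\gamma$ is the value of $\varphi$ at its orthogonal projection onto the old edge. Along each side, interpolate with a rescaled copy of one fixed smooth step function that is constant near both ends. A side of a zigzag has length at least $h$, and $\gamma$ changes along it by $O(1/L)$. So the arclength derivatives of $\gamma$ of orders $1,\dots,n-1$ are $O(L^{-1}h^{1-n})$, while $\gamma-\varphi=O(h+1/L)$. Choosing first $h$ and then $L$, we make these quantities as small as we like, and we make $\gamma$ vanish near $F\cap\Gamma''$.

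By Borel's lemma, applied along each side, $\gamma$ extends to a compactly supported smooth function with $\bar\partial\gamma$ vanishing to infinite order on $\Gamma''$. The extension can be taken constant near each vertex and zero near $F$. Let $\vartheta_\rho$ be a smooth cutoff, equal to one near $\Gamma''$ and supported within distance $\rho$ of it, whose $i$th derivatives are $O(\rho^{-i})$. Then $\vartheta_\rho\bar\partial\gamma\to0$ with all derivatives as $\rho\to0$. Therefore
$$c:=\gamma-\frac1{\pi z}*(\vartheta_\rho\bar\partial\gamma)$$
is holomorphic near $\Gamma''\cup F$ and tends to $\gamma$ with all derivatives. On a straight side, complex derivatives and arclength derivatives of $c$ have the same modulus. This proves~\eqref{eq:zigzag}.

{\em Iteration.} Let $\Gamma^0$ be a finite rectangular grid whose cells have diameter less than $\delta/2$ and cover the $\delta$-neighborhood of $S$. Let the prescribed points be among its vertices. List in a sequence all triples $(F,\varphi,\eta)$ of the following kind: $F$ is a finite union of closed rational squares; $\varphi$ belongs to a countable dense set of compactly supported continuous scalar functions vanishing near $F$; and $\eta>0$ is rational.

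Put $\Lambda_0:=\C$. Apply the zigzag step to $\Gamma^{k-1}$ and the $k$th triple, moving points by less than $2^{-k}\delta/8$, to get a graph $\Gamma^k$ in the interior of $\Lambda_{k-1}$. Choose a connected compact neighborhood $\Lambda_k\subset\Lambda_{k-1}$ of $\Gamma^k$, of area less than $1/k$, such that~\eqref{eq:zigzag} persists on $\Lambda_k\cup F$. Then $\Gamma:=\bigcap_k\Lambda_k$ is compact, connected, and of zero area, and it contains the prescribed points.

A path that misses $\Gamma$ misses some $\Gamma^k$. If it also meets $S$, then it lies within $\delta/8$ of a single cell of $\Gamma^0$. This gives the bound on diameters.

Finally, fix a compact set $F$. The uniform limits of holomorphic jets on $\Gamma\cup F$ form an algebra. By construction it contains every scalar field $\varphi$ that vanishes near $F$. Since $jz=z+\tau$, we have $\varphi\tau^{i+1}=(jz)\varphi\tau^i-(z\varphi)\tau^i$. By induction the algebra contains all such $\varphi\tau^i$, so $\Gamma$ is flexible.
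\end{proof}

\subsection{Proof of item 1 of Theorem~\ref{thm:normal}}

By Lemma~\ref{lem:invertible}, we may assume that $a$ is invertible on $\Gamma$. Choose a jet field, supported in $\supp\chi$, that equals $\chi/a$ on $\Gamma$. It vanishes near a compact neighborhood $F$ of $\spp(g)$. Given $\rho>0$, flexibility and Lemma~\ref{lem:local} provide $c$, holomorphic near $\Gamma\cup F$, with
$$|(jc)a-\chi|<\rho\ \text{ on }\Gamma,\qquad\|c(A)g\|<\rho .$$
Let $\vartheta$ be a cutoff equal to one near $\Gamma$, and compactly supported where $c$ is holomorphic and the first inequality holds. Put $x':=\vartheta ae+g$. Modulo $M(\Gamma)$, we have $x'\equiv ae+g$ and, by~\eqref{eq:bound}, $c(A)x'\equiv\chi e+O(\rho)$. By Lemma~\ref{lem:rank}, $\rk(x',c(A)x')\le1$. Now let $\rho\to0$. \qed

\subsection{Proof of item 2 of Theorem~\ref{thm:normal}}

Put $v:=(a,\chi)$. At every point of $\supp\chi$, one entry of $v$ is invertible. The same is true on a compact neighborhood $D$ of $\supp\chi$, which we take disjoint from $\spp(g)$. A partition of unity gives a compactly supported pair $s^0$ of jet fields with $s^0\cdot v=1$ on $D$.

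Let $\rho>0$ be small. Below, the constants in $O(\rho)$ depend only on $A$, $e$, $v$, and $s^0$.

\subsubsection{Choice of the mesh}

For $\lambda\in\supp\chi$, let $\pi^\lambda$ be the pair of polynomials of degree less than $n$ whose jet at $\lambda$ is $v(\lambda)$. These polynomials have uniformly bounded coefficients. So there is $\delta>0$ such that, for every such $\lambda$, the disk of radius $\delta$ about $\lambda$ lies in $D$ and $|j\pi^\lambda-v|<\rho$ on it. Take $\Gamma$ from Proposition~\ref{prop:mesh} with $S=\supp\chi$, and put $\Gamma_0:=\Gamma\cap D$.

Let $\Omega_{\rm in}$ be the union of the components of $\C\setminus\Gamma$ that meet $\supp\chi$. It lies in $D$, and its boundary lies in $\Gamma_0$. Thus $\C\setminus\Gamma_0$ is the disjoint union of $\Omega_{\rm in}$ and an open set $\Omega_{\rm out}$. We have $\chi=0$ on $\Omega_{\rm out}$, and $\spp(g)\subset\Omega_{\rm out}$.

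Define a holomorphic pair $\pi=(\pi_1,\pi_2)$ on $\C\setminus\Gamma_0$ as follows. On a component of $\Omega_{\rm in}$, let $\pi:=\pi^\lambda$ for some $\lambda\in\supp\chi$ in that component. On $\Omega_{\rm out}$, let $\pi:=(1,0)$.

By flexibility and blending, there is a pair $s$ of jet fields with $s-s^0=O(\rho)$ that equals, near $\Gamma$, the jet of a holomorphic pair $r=(r_1,r_2)$. Put $\mu:=s\cdot v$. Then $\mu=1+O(\rho)$ on $D$, and $s\cdot j\pi=1+O(\rho)$ on $\Omega_{\rm in}$. For small $\rho$ both are invertible on these sets. In particular, $\pi$ vanishes nowhere. Set
$$\tilde v:=\mu\,(s\cdot j\pi)^{-1}j\pi\ \text{ on }\Omega_{\rm in},\qquad\tilde v:=v=a\,j\pi\ \text{ on }\Omega_{\rm out}.$$
On $\C\setminus\Gamma_0$, the pair $\tilde v$ is continuous and satisfies
\begin{equation}\label{eq:vtilde}
\tilde v\text{ is a multiple of }j\pi,\qquad s\cdot\tilde v=\mu,\qquad\tilde v=v+O(\rho).
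\end{equation}

\subsubsection{Construction of $(x',f')$}

Now let $y=a'e+g'$ and $\psi$ be given. Choose a bounded open neighborhood $W_0$ of $\Gamma_0$ on which $s=jr$ and on which $\mu$ and $a'$ are invertible. Take it so small that its closure misses both $\spp(g)$ and $\supp\psi\cap\spp(g')$. Since $\mu$ is invertible, $r$ vanishes nowhere on $W_0$. By~\eqref{eq:vtilde}, we also have
\begin{equation}\label{eq:transversal}
r\cdot\pi\ne0\quad\text{at every point of }W_0\setminus\Gamma_0 .
\end{equation}
Holomorphic functions without common zeros on a planar open set generate the unit ideal~\cite[Theorem 15.15]{Rud}. So there is a holomorphic pair $r^*$ on $W_0$ with $r\cdot r^*=1$.

Choose an open set $W$ with $\Gamma_0\subset W$ and $\overline W\subset W_0$. By Lemma~\ref{lem:local}, write $g'=g_1+g_2+g_3$, where the three terms have spectral supports inside $\spp(g')$ and inside $W$, $W_0\setminus\Gamma_0$, and $\C\setminus\overline W$, respectively. Define
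$$G:=r^*(A)g_1+\Big(\frac{\pi}{r\cdot\pi}\Big)(A)g_2\in\X^2,\qquad S_0:=\Gamma_0\cup\spp(g_1)\subset W .$$

Let $\zeta$ be a cutoff equal to one on $W$ and supported in $W_0$. The jet field $\zeta\psi\mu/a'$ vanishes near a compact neighborhood $F$ of $\spp(g')$. Note that $S_0\subset\Gamma\cup F$ and $\spp(G)\subset\spp(g')$. Approximating this field on $\Gamma\cup F$, we obtain a function $c$, holomorphic near $\Gamma\cup F$, such that
$$\|c(A)G\|<\rho,\qquad|(jc)a'/\mu-\psi|<\rho\ \text{ on }S_0 .$$
By blending, there are a jet field $\omega$ within $\rho$ of $\psi$ and an open set $U_1$, with $S_0\subset U_1\subset W$, such that $c$ is holomorphic on $U_1$ and
\begin{equation}\label{eq:omega}
\omega\mu=(jc)a'\quad\text{on }U_1 .
\end{equation}
Let $\vartheta$ be a cutoff equal to one near $\Gamma_0$, with compact support in $U_1$. We define
\begin{equation}\label{eq:xf}
(x',f'):=\omega\big(\vartheta v+(1-\vartheta)\tilde v\big)e+(g,0)+c(A)G .
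\end{equation}
By~\eqref{eq:bound} and~\eqref{eq:vtilde}, this pair equals $\psi ve+(g,0)+O(\rho)$. The error is less than $\eta$ for a choice of $\rho$ that does not depend on $y$ or $\psi$.

\subsubsection{Proof that $\rk(x',f',y)\le2$}

On $U_1$ we have $g=0$, $g_3=0$, and $s=jr$. Using $s\cdot v=s\cdot\tilde v=\mu$ and~\eqref{eq:omega}, we get
$$r_1(A)x'+r_2(A)f'=\omega\mu e+c(A)(g_1+g_2)=c(A)y\quad\text{on }U_1 .$$

Next, put $U_2:=\C\setminus(S_0\cup\supp\vartheta)$, so that $U_1\cup U_2=\C$. On $U_2$ we have $\vartheta=0$ and $g_1=0$. Also, $\pi=(1,0)$ near $\spp(g)$. Hence each of the three terms in~\eqref{eq:xf} is proportional to $\pi$ on $U_2$, and
$$\pi_2(A)x'-\pi_1(A)f'=0\quad\text{on }U_2 .$$

The coefficient vectors $(r_1,r_2,-c)$ and $(\pi_2,-\pi_1,0)$ vanish nowhere. By~\eqref{eq:transversal}, they are independent on $U_1\cap U_2$. Lemma~\ref{lem:glue} completes the proof. \qed

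\section{Reductions to Normal Forms and Translation to Controllability}\label{sec:reduction}

Through Subsection~\S\ref{ssec:generic} we assume that $N_A<\infty$. For a finite set $H$ of heads and a compact set $K\subset\C$, let $M(H,K)$ be the submodule spanned by $M(K)$ and all $\varphi h$, with $h\in H$ and $\varphi$ a jet field. Put
$$N_H(\lambda):=N(\lambda)-\dim\operatorname{span}\{h_\lambda\mid h\in H\}.$$
Each $h_\lambda$ lies in $\bigoplus_{\sigma\in\Sigma^\circ}V_\lambda(\sigma)$. So~\eqref{eq:dimV} gives
\begin{equation}\label{eq:NH}
N_H(\lambda)\ge\sum_{\sigma\notin\Sigma^\circ}\dim\ker(A(\sigma)-\lambda I)\ge0 .
\end{equation}

\begin{theorem}\label{thm:rank}
Let $N_A<\infty$, and let $k\ge0$ be an integer with $N_H\le k$ on $K$. Then every finite tuple $x$ of profiles satisfies $\rk_{M(H,K)}(x)\le k+1$. If $K$ lies in a flexible set, then $\rk_{M(H,K)}(x)\le k$.
\end{theorem}

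We prove the two statements together. The outer induction is on the number of types occurring in $\Sigma$. For fixed $\Sigma$ and $A$, the inner induction is on $k$, with $H$ and $K$ arbitrary. Write $M:=M(H,K)$. Let $\kappa:=k$ if $K$ lies in a flexible set, and $\kappa:=k+1$ otherwise.

\subsection{Reduction on the parameterization space}

Let $Y$ be as in Lemma~\ref{lem:heads}. We first show that $\rk_{M+Y}(x)\le\kappa$ for every tuple $x$. This is trivial if $\Sigma':=\Sigma\setminus\Sigma^\circ$ is empty.

Otherwise $\Sigma'$ is compact and has fewer types. By~\eqref{eq:NH}, its total multiplicities are at most $k$ on $K$. The outer induction hypothesis, with no heads, gives
$$x|_{\Sigma'}=\theta P+g+w,$$
where $\theta$ has $\kappa$ entries, $\spp(g)\cap K=\emptyset$, and $w$ is arbitrarily small. Extend $\theta$, $g$, and $w$ to $\Sigma$ by Tietze's theorem, keeping $w$ small. Apply Lemma~\ref{lem:local} to the cover $U_1=\C\setminus K$, $U_2=\C\setminus\spp(g)$, and multiply the extension of $g$ by $E_1$. The result still extends $g$, and its entries lie in $M(K)$. This proves the assertion.

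By Lemma~\ref{lem:heads}, $x$ is therefore a limit, modulo $M$, of tuples $(\theta,e_1,\dots,e_l)P$ with $\theta\in\X^\kappa$ and heads $e_i$. It now suffices to prove that
\begin{equation}\label{eq:absorb}
\rk_M(b,e)\le\kappa\quad\text{for every }b\in\X^\kappa\text{ and every head }e .
\end{equation}
Indeed, \eqref{eq:absorb} implies that adjoining a head preserves the property $\rk_M\le\kappa$. We can then adjoin $e_1,\dots,e_l$ to $\theta$ one at a time.

\subsection{Reduction on the multiplicity}

Fix $b$ and $e$. For $\delta>0$, let
$$K_\delta:=\{\lambda\in K\mid|e_\lambda-h_\lambda|\ge\delta\text{ for all }h\in\operatorname{span}H\}.$$
This set is compact, by upper semicontinuity. Put $H':=H\cup\{e\}$.

\begin{lemma}\label{lem:drop}
We have $N_{H'}\le k-1$ on $K_\delta$. Moreover, if a bounded jet field $\varphi$ vanishes near $K_\delta$, then $\dist(\varphi e,M)\le C_0\delta\|\varphi\|$.
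\end{lemma}

\begin{proof}
On $K_\delta$, the vector $e_\lambda$ is not in the span of the $h_\lambda$. This gives the first statement.

The compact set $\supp\varphi\cap\spec A$ is covered by $\C\setminus K$ and finitely many open sets $\{\lambda\mid|e_\lambda-h^i_\lambda|<\delta\}$, with $h^i\in\operatorname{span}H$. For a subordinate partition of unity $\psi_0,\psi_1,\dots$,
$$\varphi e=\psi_0\varphi e+\sum_{i\ge1}\psi_i\varphi h^i+\sum_{i\ge1}\psi_i\varphi(e-h^i).$$
The first two terms lie in $M$, and~\eqref{eq:bound} bounds the last.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
We establish~\eqref{eq:absorb}. If $k=0$, then every $K_\delta$ is empty, by Lemma~\ref{lem:drop} and~\eqref{eq:NH}. So $e$ lies in the closure of $M$, and~\eqref{eq:absorb} holds.

Let $k\ge1$, and fix $\delta>0$. The inner induction hypothesis for $(H',K_\delta,k-1)$ gives $\rk_{M(H',K_\delta)}(b)\le\kappa-1$. By Lemma~\ref{lem:rank}, $b$ is at distance less than $\delta$, modulo $M$, from a tuple
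$$(b',\ ae+g)\,Q .$$
Here $b'\in\X^{\kappa-1}$, $Q$ is unimodular, $a$ is a compactly supported jet field, and $\spp(g)\cap K_\delta=\emptyset$.

Choose a cutoff $\chi$, equal to one near $K_\delta$, such that $\{\chi\ne0\}$ is a finite union of open disks whose closures miss $\spp(g)$. By Lemma~\ref{lem:invertible}, we may assume that $a$ is invertible on their boundary circles. Then $(ae+g,\chi e)$ is a normal form. By Lemma~\ref{lem:drop}, $\dist(e-\chi e,M)\le C_0\delta$. As $\delta$ is arbitrary, it remains to show that
\begin{equation}\label{eq:goal}
\rk_M(b',\ ae+g,\ \chi e)\le\kappa .
\end{equation}

{\em Case 1: $K$ lies in a flexible set $\Gamma$.} Then $M(\Gamma)\subset M$. Item~1 of Theorem~\ref{thm:normal} bounds the rank in~\eqref{eq:goal} by $(\kappa-1)+1$.

{\em Case 2: $\kappa=k+1$.} Now $b'$ has $k$ entries. Given $\eta>0$, take $\Gamma$ from item~2 of Theorem~\ref{thm:normal}. The set $K_\eta\cap\Gamma$ lies in a flexible set, so the inner induction hypothesis gives
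$$\rk_{M(H',K_\eta\cap\Gamma)}(b')\le k-1 .$$
By Lemmas~\ref{lem:rank} and~\ref{lem:invertible}, $b'$ is within $\eta$, modulo $M$, of a tuple $(b'',y)Q'$. Here $b''\in\X^{k-1}$ and $y=a'e+g'$, the field $a'$ is invertible on $\Gamma$, and $\spp(g')$ misses $K_\eta\cap\Gamma$.

The compact sets $K_\eta$ and $\Gamma\cap\spp(g')$ are disjoint. Let $\psi$ be a cutoff equal to one near the first and to zero near the second. Let $(x',f')$ be the pair given by Theorem~\ref{thm:normal}. Then
$$\rk\big((b'',y)Q',\ x',\ f'\big)\le(k-1)+2=\kappa .$$
Apply Lemma~\ref{lem:drop} to $(1-\psi)a$ and $(1-\psi)\chi$. It shows that this tuple is within $C\eta$ of $(b',ae+g,\chi e)$ modulo $M$, where $C$ depends only on $C_0$ and $\|a\|$. Since $a$ was fixed before $\eta$, letting $\eta\to0$ proves~\eqref{eq:goal}.
\end{proof}

\subsection{Translation to controllability}\label{ssec:generic}

Fix $m\ge N_A+1$. For $f\in\X$ and $\epsilon>0$, consider the open set
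$$\mathcal O=\mathcal O(f,\epsilon):=\{b\in\X^m\mid\dist(f,\mathcal L(A,b))<\epsilon\}.$$

\begin{proposition}\label{prop:invariant}
If $b\in\overline{\mathcal O}$ and $P$ is any $m\times m$ polynomial matrix, then $bP\in\overline{\mathcal O}$.
\end{proposition}

\begin{proof}
By continuity we may assume that $b\in\mathcal O$ and $\det P\not\equiv0$. Unimodular matrices preserve $\mathcal O$. By the Smith normal form, it therefore suffices to treat $P=\operatorname{diag}(q,1,\dots,1)$ with $q$ irreducible.

Fix a closed disk whose interior contains $\spec A$. Let $\Gamma$ be a connected flexible set containing the roots of $q$ and a point outside that disk. By Theorem~\ref{thm:rank}, $\rk_{M(\Gamma)}(b)\le N_A<m$. Lemma~\ref{lem:rank} then gives $\tilde b\in\mathcal O$, arbitrarily close to $b$, and a nowhere vanishing polynomial column $u$, such that $g:=\tilde bu$ lies in $M(\Gamma)$. Replace $(\tilde b,u)$ by $(\tilde bZ^{-1},Zu)$, for a suitable constant matrix $Z$ close to the identity, so that $u_1$ is coprime to $q$.

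The closed submodule $\mathcal L:=\mathcal L(A,\tilde bP)$ contains $q(A)\tilde b_1,\tilde b_2,\dots,\tilde b_m$. Hence it contains $q(A)g$. Because $\Gamma$ is connected, the roots of $q$ lie in the unbounded component of the complement of a small compact neighborhood of $\spp(g)$. By Runge's theorem, $1/q$ is a uniform limit of polynomials on that neighborhood. So $g\in\mathcal L$, by Lemma~\ref{lem:local}.

It follows that $u_1(A)\tilde b_1\in\mathcal L$ and, by coprimality, that $\tilde b_1\in\mathcal L$. Thus $\mathcal L=\mathcal L(A,\tilde b)$ and $\tilde bP\in\mathcal O$. Now let $\tilde b\to b$.
\end{proof}

\begin{proof}[Proof of item 1 of Theorem~\ref{thm:main} for $\F=\C$]
Let $b\in\X^m$. Theorem~\ref{thm:rank}, with $H=\emptyset$ and $K=\spec A$, gives $\rk(b,f)\le m$. So there are $\theta\in\mathcal O$ and a polynomial matrix $P$ with $\theta P$ arbitrarily close to $b$. By Proposition~\ref{prop:invariant}, $b\in\overline{\mathcal O}$. Thus every $\mathcal O(f,\epsilon)$ is open and dense.

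The space $\X$ is separable. By Lemma~\ref{lem:kalman}, the set of controllable $B$ is the intersection of the sets $\mathcal O(f,1/l)$, with $l\ge1$ and $f$ in a countable dense subset of $\X$. Baire's theorem finishes the proof.
\end{proof}

\subsection{Lower bounds}\label{ssec:lower}

We now show that $m_A\ge N_A$, whether or not $N_A$ is finite, and we prove item~2 of Theorem~\ref{thm:main}. Let $(A,B)$ be uniformly controllable, with $m$ inputs.

Let $\mathcal E_\lambda$ be the space of finite sums $\ell(x)=\sum_\sigma w_\sigma x(\sigma)$, where the rows $w_\sigma$ satisfy $w_\sigma A(\sigma)=\lambda w_\sigma$. Its dimension is $N(\lambda)$. For a polynomial column $u$, we have $\ell(Bu)=\ell(B)u(\lambda)$. The profiles $Bu$ are dense, so $\ell\mapsto\ell(B)\in\C^{1\times m}$ is injective. Hence $m\ge N(\lambda)$. This is the usual Hautus argument; compare~\cite{HS}.

Suppose that $m=N_A=N(\lambda)$ for all $\lambda$ in an open disk. For these $\lambda$ the injection is bijective, so there is $\ell_\lambda\in\mathcal E_\lambda$ with $\ell_\lambda(Bu)=u_1(\lambda)$ for all $u$. Its norm
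$$\|\ell_\lambda\|=\sup\{|u_1(\lambda)|\mid\|Bu\|\le1\}$$
is finite and lower semicontinuous in $\lambda$. By Baire's theorem it is bounded on a smaller disk $\Delta$. For each $x\in\X$, the function $\lambda\mapsto\ell_\lambda(x)$ is then a uniform limit of polynomials on $\Delta$, so it is holomorphic there.

Take two disjoint closed disks in $\Delta$. By Lemma~\ref{lem:local}, some profile $x$ equals the first column of $B$ on one of them and vanishes on the other. Since $\ell_\lambda(x)$ depends only on $x_\lambda$, it equals $1$ on the first disk and $0$ on the second. This contradicts the identity theorem, so $m\ge N_A+1$ under the hypothesis of item~2. \qed

\subsection{Real ensembles}\label{ssec:real}

Let $A$ be real. A pair that is controllable over $\R$ is controllable over $\C$, so the lower bounds remain valid. For item~1 we repeat the proof with real profiles, real heads, and the ring $\R[z]$.

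Call a subset of $\C$ {\em symmetric} if it is invariant under conjugation. Call a function or jet field {\em symmetric} if $\varphi(\bar\lambda)=\overline{\varphi(\lambda)}$. Real profiles have symmetric spectral supports, and symmetric functions and fields map real profiles and heads to real profiles. We use only symmetric sets, functions, and fields in the statements above.

The symmetrization $\varphi\mapsto\frac12\big(\varphi(\lambda)+\overline{\varphi(\bar\lambda)}\big)$ preserves polynomials, rational functions, and holomorphy, and it commutes with taking jets. On a symmetric set it does not increase the distance to a symmetric function, and it preserves linear identities with symmetric coefficients. Hence all cutoffs and approximants, as well as $s^0$, $\pi$, and $r^*$, can be taken symmetric.

For item~2 of Lemma~\ref{lem:local} and for Lemmas~\ref{lem:heads} and~\ref{lem:drop}, we argue over $\C$ and then take real parts. Here $V$ is invariant under conjugation, and the spans defining $N_H$ and $K_\delta$ remain complex. Proposition~\ref{prop:invariant} was written for any irreducible $q$, so it covers quadratic factors. Three steps need an additional argument.

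{\em Proposition~\ref{prop:mesh}.} Start from a symmetric grid with no edge on $\R$, and count its crossings with $\R$ as vertices. Insert the zigzags in mirror pairs, away from $\R$. Then $\Gamma^k\cap\R$ is a fixed finite set. Choose $\Lambda_k$ symmetric, with $\Lambda_k\cap\R$ within $1/k$ of that set. The resulting $\Gamma$ is symmetric and meets $\R$ in finitely many points. In the real case we make these two properties part of the definition of a flexible set.

{\em Lemma~\ref{lem:invertible}.} This lemma is applied only to flexible sets and to finite unions of circles, so $S\cap\R$ is finite. Make $\varphi_0$ smooth and symmetric, and add $\alpha+\beta z$ with $(\alpha,\beta)\in\R^2$. A zero at a nonreal point $\lambda$ determines $(\alpha,\beta)$ as a smooth function of $\lambda$. A zero at a real point confines $(\alpha,\beta)$ to a line. So the bad parameters form a null set.

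{\em Lemma~\ref{lem:glue}.} Take $L_i$ symmetric and $p_i,q_i$ real, and perturb $[p_1,p_2]$ by $Z_0+Z_1z$, with real matrices $Z_0,Z_1$. Loss of rank at a given nonreal point has real codimension four in $(Z_0,Z_1)$, and such points form a two-parameter family. At a real point the codimension is two, and there is one parameter. So almost every perturbation has rank two on all of $\C$. Construct $x'$ over $\C$ as before. Its real part still approximates $x$ and still satisfies $x'p_i=0$ on $L_i$.

The remaining steps are unchanged. This completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
The lower bound, applied to finite subensembles, gives $N_A\le m$. Now use item~1 of Theorem~\ref{thm:main}. By item~2, the extra column is needed for $A(\sigma)=\sigma$ and $B=1$ on the closed unit disk.
\end{proof}

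\begin{proof}[Proof of Corollary~\ref{cor:spaces}]
Send the vertices of the complex to distinct points of $\C$, no three of them collinear, and extend affinely. The resulting scalar $A$ is injective on each simplex, so $N_A<\infty$.

Conversely, suppose that $\Sigma$ carries a uniformly controllable pair, so that $N_A<\infty$. Removing $\Sigma^\circ$ repeatedly, we see that $\Sigma$ is a countable union of compact sets, on each of which $A$ has a continuous eigenvalue. That eigenvalue is a map into $\C$ with finite fibers. A continuous map with zero-dimensional fibers cannot lower the dimension of a compact metric space. Also, a countable union of closed sets of dimension at most two has dimension at most two. These are~\cite[Theorems VI\,7 and III\,2]{HW}, and they give $\dim\Sigma\le2$.
\end{proof}

\section{Conclusions}

For a continuous $A$ over a compact metric space, the total multiplicity $N_A$ decides whether some continuous $B$ makes $(A,B)$ uniformly controllable. When $N_A$ is finite, it also gives the least number of inputs to within one. The additional input is necessary if the largest multiplicity is attained on a nonempty open set of eigenvalues.

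Two questions are left open. We do not decide between $N_A$ and $N_A+1$ when the largest multiplicity is attained only on a set with empty interior. We also give no test for the controllability of a prescribed pair $(A,B)$. By Chen's theorem, any such test in two dimensions must be sensitive to the regularity of the pair.

\end{document}
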